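# Sharp design conditions for posterior consistency in overconfident models for i.n.i.d. response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sriram and Ramamoorthi (2014) proved sup-norm posterior consistency for misspecified regression over a compact class of functions, provided every ball of the covariate space receives a positive fraction of the design points. We ask how far this condition can be relaxed when the prior has an atom at the true function. We assume that the working log-likelihood is Lipschitz and has quadratic expected loss. If the model is correct, or if the variance $J$ of the score is uniformly below the curvature $H$, it is enough that every ball be visited infinitely often. If $J$ is uniformly above $H$, this is no longer enough, even with prior mass $0.99$ at the truth. In that case, for any infinite dimensional compact convex class with the truth in its interior, and any design that visits every ball infinitely often, we obtain a necessary and sufficient condition for consistency under all such priors, together with the worst-case rate. For a Hölder ball of smoothness $\beta$ on $[0,1]^d$ and a design that is regular on some cube, the condition is that the number of points in each ball grow faster than $n^{d/(2\beta+d)}$. For designs without replicates, the positive fraction condition cannot be weakened at all if every compact class is to be covered. Bayesian quantile regression serves as the example.

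## 1 Introduction

A regression function is often estimated through a working likelihood that nobody believes to be exact. The standard instance is Bayesian quantile regression with the asymmetric Laplace density (Yu and Moyeed 2001). When the covariates $x_1,x_2,\dots$ are non-random, the responses are independent but not identically distributed (i.n.i.d.), and consistency requires some condition on where the covariates fall. Let $N_n(B)$ be the number of $i\le n$ with $x_i\in B$. Sriram and Ramamoorthi (2014, Theorem 3.1) prove that the posterior on a compact class of continuous functions is consistent in the sup-norm. Besides support, continuity and identification conditions, they assume that

$$\liminf_n N_n(B)/n>0\quad\text{for every open ball }B. \tag{F}$$

Condition (F) is introduced to secure identifiability, for which $N_n(B)\to\infty$ would be enough. It is natural to suspect that the gap reflects only the weakness of the support condition on the prior. To remove that explanation, suppose the prior has an atom at the true function $\theta^*$.

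In this note, we show that the gap is real and is caused by misspecification. Suppose the working log-likelihood is Lipschitz with quadratic expected loss. Write $J$ for the variance of the score and $H$ for the curvature of the expected log-likelihood. We call the model *conservative* if $J<H$ uniformly and *overconfident* if $J>H$ uniformly.

In a correct or conservative model, $N_n(B)\to\infty$ suffices (Theorem 2.1). In an overconfident model, functions that fit the noise in well-sampled regions can collectively outweigh the atom, while being wrong in a poorly sampled region. For convex classes with $\theta^*$ in the interior, we show that the largest possible gain in log marginal likelihood is of the order of a local entropy $r_n$, however small the positive excess $J-H$ may be. When $r_n\to\infty$, this gives an exact condition on the design (Theorem 3.1). It also shows that, for designs without replicates, (F) cannot be weakened in a theorem about all compact classes (Corollary 3.2).

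Earlier work on this setting gives sufficient conditions. The theorem above is also treated in Ramamoorthi, Sriram and Martin (2015, Section 6). Upper bounds on rates follow from prior mass and entropy conditions in Kleijn and van der Vaart (2006) for misspecified i.i.d. models, in Ghosal and van der Vaart (2007) for correct i.n.i.d. models, and in Sriram and Ramamoorthi (2018) for quantile regression with fixed design. Our upper bound, Theorem 3.1(a), is a routine member of this family. The new part is the matching lower bound.

The closest negative results are those of Grünwald and Langford (2007), to whom we owe the idea that many individually bad parameters can defeat an atom at the best one. See also Grünwald and van Ommen (2017) and Zhu, Ohannessian and Srebro (2026). These works use i.i.d. data and specially chosen non-compact models. Here the class is compact, and the lower bound holds for every convex class and design as above. Hoffmann, Rousseau and Schmidt-Hieber (2015) show, in correct models, that the usual testing method does not deliver optimal sup-norm rates. Our lower bound concerns the posterior itself.

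The proof first extracts a subgaussian measure from an arbitrary packing set. It then applies the second moment method, strengthened by a concentration inequality in the manner of Frieze (1990). The resulting priors are built for the purpose and depend on $\theta^*$ and the design. They limit what a general theorem can assert, and do not show that any particular prior in routine use fails. We do not treat the case where $J-H$ approaches zero or changes sign.

Section 2 deals with conservative models and Section 3 with overconfident ones. Each ends with the quantile regression example. The longer proofs are collected in Section 4.

## 2 The conservative case

Let $\mathcal X$ be a compact metric space. The real responses $Y_i\sim P_{0x_i}$ are independent, with joint law $P_0$, and $E_x$ denotes expectation under $P_{0x}$. The working model is $Y_i\sim f_{\theta(x_i)}$, where $\{f_t:t\in[-M,M]\}$ are positive densities. The parameter $\theta$ ranges over a set $\Theta$ of continuous functions $\mathcal X\to[-M,M]$, which is assumed throughout to be compact in the sup-norm.

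Fix $\theta^*\in\Theta$. Whenever $|\theta^*(x)+u|\le M$, put

$$\ell_x(u)=\log\frac{f_{\theta^*(x)+u}(Y)}{f_{\theta^*(x)}(Y)},$$

and write $\ell_i(u)$ for this quantity at $(x_i,Y_i)$. For a prior $\Pi$, the posterior is $\Pi_n(A)=Z_n(A)/Z_n(\Theta)$, where

$$Z_n(A)=\int_Ae^{L_n(\theta)}d\Pi(\theta),\qquad L_n(\theta)=\sum_{i\le n}\ell_i\big(\theta(x_i)-\theta^*(x_i)\big).$$

Consistency means that $\Pi_n(\|\theta-\theta^*\|_\infty>\epsilon)\to0$ for every $\epsilon>0$. We also use the unnormalized design seminorm $\|h\|_n^2=\sum_{i\le n}h(x_i)^2$ and its inner product $\langle\cdot,\cdot\rangle_n$.

**Assumption 2.1.** $|\log f_t(y)-\log f_{t'}(y)|\le|t-t'|$ for all $y,t,t'$.

Any other Lipschitz constant can be absorbed by rescaling $t$. Thus asymmetric Laplace, logistic and Student location families are allowed, but the normal family is not. The next assumption says that $\theta^*(x)$ minimizes the Kullback–Leibler divergence and is identified quadratically.

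**Assumption 2.2.** There are $0<a\le b$ such that $au^2\le-E_x\ell_x(u)\le bu^2$ for all $x$ and $u$.

**Assumption 2.3.** There are a bounded function $H$ and scores $\psi_x(y)$ with $|\psi_x|\le1$ such that, uniformly in $x$ as $u\to0$,

$$E_x\ell_x(u)=-\tfrac12H(x)u^2+o(u^2),\qquad E_x\big(\ell_x(u)-u\psi_x(Y)\big)^2=o(u^2).$$

Put $J(x)=E_x\psi_x^2$. Lemma 4.1 below shows that $\log E_xe^{\ell_x(u)}=\frac12(J-H)(x)u^2+o(u^2)$. Hence, if $\sup_x(J-H)<0$, there is a $\delta_0>0$ such that

$$E_xe^{\ell_x(u)}\le1\quad\text{for all }x\text{ and }|u|\le\delta_0. \tag{1}$$

This is a local form of the central condition of van Erven et al. (2015). It also holds in any correctly specified model.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 and condition (1) hold, and $N_n(B)\to\infty$ for every open ball $B$. If $\Pi(\{\theta^*\})>0$, then the posterior is consistent a.s. $P_0$.*

*Proof.* Take $\epsilon\le\delta_0$ and $\theta'\in\Theta$ with $\|\theta'-\theta^*\|_\infty\ge\epsilon$. Let $A$ be the open sup-norm ball in $\Theta$ about $\theta'$ of radius $\delta=\min(\epsilon/2,a\epsilon^2/8)$. Let $G$ be the non-empty open set where $|\theta'-\theta^*|>\epsilon/2$. By Assumption 2.1, $Z_n(A)\le e^{T_n}V_n$, where

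$$T_n=\sum_{i\le n,\,x_i\in G}\big[\ell_i\big((\theta'-\theta^*)(x_i)\big)+\delta\big],\qquad V_n=\int_A\prod_{i\le n,\,x_i\notin G}e^{\ell_i((\theta-\theta^*)(x_i))}\,d\Pi(\theta).$$

The terms of $T_n$ are independent and uniformly bounded, with means at most $-a\epsilon^2/8$, and their number tends to infinity. So $T_n\to-\infty$ a.s.

Outside $G$, every $\theta\in A$ satisfies $|\theta-\theta^*|\le\delta_0$. By (1), $V_n$ is a non-negative supermartingale, and so it is a.s. bounded. Thus $Z_n(A)\to0$, whereas $Z_n(\Theta)\ge\Pi(\{\theta^*\})$. Finitely many such balls cover $\{\|\theta-\theta^*\|_\infty\ge\epsilon\}$. ∎

### 2.1 Example: Bayesian quantile regression

Let $f_t(y)=\tau(1-\tau)e^{-\rho_\tau(y-t)}$, where $\rho_\tau(v)=v(\tau-I_{v\le0})$. Suppose the error $\xi=Y-\theta^*(x)$ has $\tau$th quantile zero and a density $q_x(v)$ that is jointly continuous and positive on $\mathcal X\times[-2M,2M]$. Assumption 2.1 is clear. Direct calculation gives

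$$\ell_x(u)=u(\tau-I_{\xi\le0})-\int_0^u(I_{\xi\le v}-I_{\xi\le0})\,dv .$$

The integral has mean $\int_0^u\int_0^vq_x(w)\,dw\,dv$ and is bounded in absolute value by $|u|I_{|\xi|\le|u|}$. So Assumptions 2.2 and 2.3 hold, with

$$J(x)=\tau(1-\tau),\qquad H(x)=q_x(0).$$

Theorem 2.1 therefore applies when $\min_xq_x(0)>\tau(1-\tau)$.

The opposite inequality is not exceptional. If the working density has scale $s$, rescaling shows that the model is overconfident when $s\max_xq_x(0)<\tau(1-\tau)$. For normal errors with variance $\sigma^2$, the scale that minimizes the Kullback–Leibler divergence is $s=E\rho_\tau(\xi)=\sigma\varphi(z_\tau)$, where $\varphi$ and $z_\tau$ are the standard normal density and quantile. With $Z$ standard normal,

$$s\,q(0)=\varphi(z_\tau)^2=\operatorname{Cov}(Z,I_{Z>z_\tau})^2<\tau(1-\tau).$$

So, with the scale fixed at its best-fitting value, normal errors make the model overconfident at every quantile level.

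## 3 The overconfident case

Let $K=\Theta-\Theta$. We add one assumption on the class and one on the misspecification.

**Assumption 3.1.** $\Theta$ is convex, and $\theta^*+c_0K\subseteq\Theta$ for some $c_0>0$.

This is what we mean by saying that $\theta^*$ is in the interior. It holds if $\Theta$ is the ball of a norm and $\theta^*$ lies strictly inside it. Note that $K$ is convex and symmetric, and $\|h\|_\infty\le2M$ for $h\in K$.

**Assumption 3.2.** $J(x)-H(x)\ge\gamma>0$ for all $x$.

Let $D_n(r)$ be the largest size of a subset of $\{h\in K:\|h\|_n^2\le r\}$ whose pairwise $\|\cdot\|_n$ distances exceed $\sqrt r/2$. Define

$$r_n=\sup\{r>0:D_n(r)\ge e^r\},\qquad \omega_n=\sup\{\|h\|_\infty:h\in K,\ \|h\|_n^2\le r_n\},$$

with $\sup\emptyset=0$. Fixed points of local entropy such as $r_n$ are familiar from minimax theory (Le Cam 1973; Birgé 1983; Neykov 2023).

By volume comparison, $D_n(r)\le5^n$. Since a packing set can be shrunk towards zero without leaving $K$, the function $D_n$ is non-increasing. Hence

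$$D_n(r)\ge e^r\ \text{ for }r<r_n,\qquad D_n(r)\le e^{r_n}\ \text{ for }r>r_n. \tag{2}$$

We will assume $r_n\to\infty$. By Lemma 4.3, this is automatic if $\Theta$ is infinite dimensional and every ball is visited infinitely often.

Call a prior *thick* if, for some $C_0$ and all large $n$,

$$\Pi(\|\theta-\theta^*\|_n^2\le r_n)\ge e^{-C_0r_n}.$$

This is the usual prior mass condition. When $r_n\to\infty$, every prior with an atom at $\theta^*$ is thick. The first two propositions bound the numerator and the denominator of the posterior.

**Proposition 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, there are $C_1,c_1>0$ such that, for every prior and every $R>0$ with $R^2\ge C_1\max(r_n,1)$,*

$$P_0\Big(Z_n(\|\theta-\theta^*\|_n\ge R)>e^{-aR^2/2}\Big)\le4e^{-c_1R^2}.$$

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, if $r_n\to\infty$ and $\Pi$ is thick, then for all large $n$,*

$$P_0\big(Z_n(\Theta)<e^{-(C_0+b+2)r_n}\big)\le e^{-2r_n}.$$

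The next proposition is the main step. It produces a mixture of distant functions whose likelihood exceeds that of $\theta^*$ by a factor exponential in $r_n$.

**Proposition 3.3.** *Under Assumptions 2.1–2.3, 3.1 and 3.2, there is a $c>0$ with the following property. Whenever $r_n\ge4$, there is a probability measure $\nu_n$, supported on a finite subset of $\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\ge c\,\omega_n\}$, such that*

$$P_0\Big(\int e^{L_n}d\nu_n<\tfrac12e^{cr_n}\Big)\le8e^{-cr_n}.$$

The three propositions are proved in Section 4. Together they give the main result.

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold and $r_n\to\infty$.*

*(a) For every thick prior there is a $C$ such that $\Pi_n(\|\theta-\theta^*\|_\infty>C\omega_n)\to0$ in probability. The convergence is a.s. if $r_n/\log n\to\infty$.*

*Suppose also that Assumptions 2.3 and 3.2 hold. Let $\eta\in(0,1)$, and let $c$ be as in Proposition 3.3.*

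*(b) For every infinite set $I$ of sample sizes, there are a prior with full support and $\Pi(\{\theta^*\})\ge1-\eta$, and a sequence $n_k\uparrow\infty$ in $I$, such that*

$$\Pi_{n_k}\big(\|\theta-\theta^*\|_\infty\ge c\,\omega_{n_k}\big)\to1\quad\text{a.s. }P_0 .$$

*For this part, $r_n\to\infty$ is needed only along $I$.*

*(c) If $r_n/\log n\to\infty$ and $\liminf\omega_n>0$, then there are an $\epsilon>0$ and a prior with $\Pi(\{\theta^*\})=1-\eta$ such that $\Pi_n(\|\theta-\theta^*\|_\infty\ge\epsilon)\to1$ a.s. $P_0$.*

*In particular, under all five assumptions, the posterior is consistent in probability for every prior with an atom at $\theta^*$ if and only if $\omega_n\to0$. The same criterion holds for the class of all thick priors.*

*Proof.* (a) Take $C\ge1$ with $C^2\ge C_1$ and $aC^2/2\ge C_0+b+3$. Apply Proposition 3.2, and Proposition 3.1 with $R^2=C^2r_n$. They give

$$\Pi_n(\|\theta-\theta^*\|_n\ge C\sqrt{r_n})\le e^{-r_n}$$

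outside an event whose probability is exponentially small in $r_n$. If $\|\theta-\theta^*\|_n<C\sqrt{r_n}$, then $(\theta-\theta^*)/C\in K$ has squared design norm at most $r_n$, so $\|\theta-\theta^*\|_\infty\le C\omega_n$. The a.s. statement follows from the Borel–Cantelli lemma.

(b) By Assumptions 2.1 and 2.2 and Hoeffding's lemma, $Ee^{2aL_n(\theta)}\le1$. Hence

$$P_0(L_n(\theta)>t)\le e^{-2at}\quad\text{for all }\theta,\ n\text{ and }t. \tag{3}$$

Let $\theta_1,\theta_2,\dots$ be dense in $\Theta$, and set $n_0=0$. Given $n_1,\dots,n_{k-1}$, put $w_k=\eta2^{-k}e^{-2Mn_{k-1}}$. Let $S_k$ be the finite set consisting of $\theta^*,\theta_1,\dots,\theta_k$ and the supports of $\nu_{n_1},\dots,\nu_{n_{k-1}}$. Choose $n_k>n_{k-1}$ in $I$ so that $r=r_{n_k}\ge4$ satisfies

$$8e^{-cr}+|S_k|e^{-acr}\le2^{-k},\qquad e^{-cr/2}\le w_k/k .$$

Define

$$\Pi=\Big(1-\sum_kw_k\Big)\delta_{\theta^*}+\sum_k\frac{w_k}2(\nu_{n_k}+\delta_{\theta_k}).$$

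By Proposition 3.3 and (3), the following two statements hold with probability at least $1-2^{-k}$:

- the component $\nu_{n_k}$ contributes at least $w_ke^{cr}/4$ to $Z_{n_k}(\Theta)$;
- the components supported in $S_k$ contribute at most $e^{cr/2}$.

Since $L_{n_k}\le2Mn_k$, the remaining components contribute at most $\sum_{j>k}w_je^{2Mn_k}\le1$. So the posterior mass outside the support of $\nu_{n_k}$ is at most $8e^{-cr/2}/w_k\le8/k$. The Borel–Cantelli lemma finishes the argument.

(c) Choose $n_0$ such that $r_n\ge4$ for $n\ge n_0$ and $\epsilon=c\inf_{n\ge n_0}\omega_n>0$. Let $\Pi=(1-\eta)\delta_{\theta^*}+\eta\sum_{n\ge n_0}w_n\nu_n$, where the $w_n$ are proportional to $n^{-2}$ and sum to one. Almost surely, for all large $n$,

$$\Pi_n(\|\theta-\theta^*\|_\infty<\epsilon)=\Pi_n(\{\theta^*\})\le\frac{2e^{-cr_n}}{\eta w_n}\to0 .$$

The last assertion follows from (a), and from (b) applied to a set $I$ on which $\omega_n$ is bounded away from zero. ∎

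For classes that permit local perturbations, the criterion becomes a statement about counts.

**Corollary 3.1.** *Suppose all five assumptions hold and $r_n\to\infty$. Suppose also that, for each open ball, $K$ contains a non-zero function vanishing outside it. Then the posterior is consistent in probability for every prior with an atom at $\theta^*$ if and only if*

$$N_n(B)/r_n\to\infty\quad\text{for every open ball }B. \tag{4}$$

*Proof.* Assume (4) and fix $\epsilon>0$. As $K$ is equicontinuous, there are finitely many balls $B_j$ such that every $h\in K$ with $\|h\|_\infty\ge\epsilon$ satisfies $|h|\ge\epsilon/2$ on one of them. For such $h$, we have $\|h\|_n^2\ge\epsilon^2\min_jN_n(B_j)/4$, which exceeds $r_n$ for large $n$. So $\omega_n\to0$.

Conversely, suppose $N_n(B)\le Cr_n$ along a subsequence. Take a non-zero $g\in K$ vanishing outside $B$, scaled down so that $C\|g\|_\infty^2\le1$. Then $\omega_n\ge\|g\|_\infty$ along that subsequence. ∎

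A compact class can have $r_n$ as close to $n$ as we please. This leads to the necessity of (F).

**Corollary 3.2.** *Let $\theta^*$ be continuous with $\|\theta^*\|_\infty<M$, and let Assumptions 2.1–2.3 and 3.2 hold. Let $x_1,x_2,\dots$ be any sequence of distinct points that violates (F). Then there is a compact convex class $\Theta\ni\theta^*$ on which, for each $\eta\in(0,1)$, some prior with full support and $\Pi(\{\theta^*\})\ge1-\eta$ has a posterior that is not consistent in probability.*

The proof is in Section 4. The corollary applies to quantile regression with i.i.d. normal errors of large enough variance, where all the other assumptions of Sriram and Ramamoorthi (2014) hold. For that model and designs without replicates, (F) is therefore necessary as well as sufficient for their conclusion to hold over all compact classes and priors.

### 3.1 Example: Bayesian quantile regression over a Hölder ball

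Take the model of Section 2.1 with $\mathcal X=[0,1]^d$ and $\Theta=\{\theta:\|\theta\|_{C^\beta}\le M\}$, where $\beta>0$ and $\|\theta^*\|_{C^\beta}<M$.

Call the design *regular on a cube $Q$* if there is a $c_Q>0$ such that, for all large $n$, each subcube $Q'\subseteq Q$ of side at least $n^{-1/(2\beta+d)}$ satisfies $N_n(Q')\ge c_Qn\operatorname{vol}(Q')$. For instance, this holds a.s. if every second design point is drawn independently and uniformly from $Q$.

Suppose the design is regular on some cube and visits every ball infinitely often. Lemma 4.4 gives $r_n\asymp n^{d/(2\beta+d)}$, and we obtain the following.

1. If $\min_xq_x(0)>\tau(1-\tau)$, every prior with an atom at $\theta^*$ gives a.s. consistency.

2. If $\max_xq_x(0)<\tau(1-\tau)$, every such prior gives consistency, a.s. or in probability, if and only if
$$N_n(B)/n^{d/(2\beta+d)}\to\infty\quad\text{for every open ball }B .$$

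3. If $\max_xq_x(0)<\tau(1-\tau)$, there is a prior with mass at least $0.99$ at $\theta^*$ whose posterior, along a subsequence, concentrates at sup-norm distance at least a constant times $n^{-2\beta^2/(2\beta+d)^2}$ from $\theta^*$. If in addition $\beta\le1$ and the design is regular on all of $\mathcal X$, every thick prior attains this rate.

For Lipschitz functions on $[0,1]$ and a regular design, the worst-case rate in item 3 is thus $n^{-2/9}$. The minimax sup-norm rate is $(\log n/n)^{1/3}$ (Stone 1982).

For a concrete case, take $d=\beta=1$, $\tau=1/2$ and $N(0,\sigma^2)$ errors. Let $\lfloor n^{1/3}\rfloor$ of the first $n$ design points lie in $(1/2,1]$, forming a sequence that is dense there, and let the design be regular on $[0,1/2]$. If $\sigma<4/\sqrt{2\pi}\approx1.596$, every prior with an atom at $\theta^*$ gives consistency. If $\sigma>4/\sqrt{2\pi}$, Theorem 3.1(c) provides a prior with mass $0.99$ at $\theta^*$ for which the posterior probability of a fixed neighbourhood of $\theta^*$ tends to zero a.s.

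## 4 Details of proofs

We use Hoeffding's inequality in the following form. If $W$ is a sum of independent variables with $|W_i|\le c_i$, and $v=\sum c_i^2$, then

$$Ee^{\lambda(W-EW)}\le e^{\lambda^2v/2},\qquad P(\pm(W-EW)>t)\le e^{-t^2/(2v)}.$$

**Lemma 4.1.** *Let $\Lambda_x(u)=\log E_xe^{\ell_x(u)}$. Under Assumptions 2.1 and 2.3, uniformly in $x$ as $(u,v)\to0$,*

$$\Lambda_x(u)=\tfrac12(J-H)(x)u^2+o(u^2),$$

$$\log E_xe^{\ell_x(u)+\ell_x(v)}=\Lambda_x(u)+\Lambda_x(v)+J(x)uv+o(u^2+v^2).$$

*Proof.* The variable $W=\ell_x(u)+\ell_x(v)$ satisfies $|W|\le|u|+|v|$. Up to errors $o(u^2+v^2)$, we have $E_xW=-H(u^2+v^2)/2$ and $E_xW^2=J(u+v)^2$. Expanding the exponential and then the logarithm gives

$$\log E_xe^W=\tfrac12J(u+v)^2-\tfrac12H(u^2+v^2)+o(u^2+v^2).$$

Setting $v=0$ gives the first claim, and subtraction gives the second. ∎

**Proof of Proposition 3.1.** Choose an integer $k$ with $\delta=2^{1-k}\le\min(1,\sqrt a/2)$. Put $c_1=\frac12\min(a^2/288,a/8)$, and take $C_1>\max(\delta^{-2},k/c_1)$.

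Let $\rho^2>r_n$. By (2), a $\|\cdot\|_n$-ball in $\Theta$ of radius $\rho$ is covered by at most $e^{r_n}$ balls of radius $\rho/2$ with centres in $\Theta$. Put $R_j=2^jR$ for $j\ge0$. Applying the covering $k$ times, we partition the shell $\{R_j\le\|\theta-\theta^*\|_n<2R_j\}$ into at most $e^{kr_n}$ Borel cells, each within distance $\delta R_j$ of some point of $\Theta$.

Consider a cell $T$ with $\Pi(T)>0$ and centre $\theta_0$. Then $\|\theta_0-\theta^*\|_n\le3R_j$. Let $\tilde L_n=L_n-EL_n$, and let $\Pi_T$ be the prior conditioned on $T$. By Assumption 2.2,

$$Z_n(T)\le\Pi(T)\,e^{-aR_j^2}\,e^{\tilde L_n(\theta_0)}\int_Te^{\tilde L_n(\theta)-\tilde L_n(\theta_0)}d\Pi_T(\theta).$$

This centring device is the one used by Sriram and Ramamoorthi (2014). By Hoeffding's inequality, $\tilde L_n(\theta_0)>aR_j^2/4$ has probability at most $e^{-a^2R_j^2/288}$. The integral has mean at most $e^{\delta^2R_j^2/2}\le e^{aR_j^2/8}$, so it exceeds $e^{aR_j^2/4}$ with probability at most $e^{-aR_j^2/8}$. Outside these two events, $Z_n(T)\le\Pi(T)e^{-aR^2/2}$.

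Summing over cells and shells gives the stated bound on $Z_n$. The exceptional probability is at most

$$\sum_{j\ge0}2e^{kr_n-2c_14^jR^2}\le2\sum_{j\ge0}e^{-c_14^jR^2}\le4e^{-c_1R^2}.\qquad∎$$

**Proof of Proposition 3.2.** Let $\Pi'$ be the prior conditioned on $\{\|\theta-\theta^*\|_n^2\le r_n\}$. By Jensen's inequality,

$$\log Z_n(\Theta)\ge-C_0r_n+\int L_n\,d\Pi'.$$

The integral has mean at least $-br_n$. It is a sum of independent terms bounded by $c_i=\int|(\theta-\theta^*)(x_i)|\,d\Pi'$, and $\sum c_i^2\le r_n$. Apply Hoeffding's inequality with $t=2r_n$. ∎

We turn to the lower bound. A uniform prior on a packing set need not work, because its members may share a large common component, which lowers the likelihood without helping to fit the noise. The next lemma removes such components by tilting the uniform measure at the mode of its Gaussian smoothing.

**Lemma 4.2.** *Suppose $K$ is convex and symmetric, $r\ge2$ and $D_n(r)\ge e^r$. Then there is a finitely supported probability measure $\mu$ on $2K$ such that $\sqrt r/4<\|h\|_n\le2\sqrt r$ on its support, and*

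$$\int e^{\langle w,h\rangle_n}d\mu(h)\le2e^{\|w\|_n^2/2}\quad\text{for all }w\in\mathbb R^n. \tag{5}$$

*Proof.* Let $S$ be a packing set as in the definition of $D_n(r)$, with $|S|\ge e^r$. Identify functions with their vectors of values at $x_1,\dots,x_n$. The function

$$G(z)=\sum_{h\in S}e^{-\|h-z\|_n^2/2}$$

attains its maximum over $\mathbb R^n$ at some point $z$. Put $\mu_0(h)=e^{-\|h-z\|_n^2/2}/G(z)$. The inequality $G(z+w)\le G(z)$ reads

$$\sum_{h\in S}\mu_0(h)e^{\langle w,h-z\rangle_n}\le e^{\|w\|_n^2/2}.$$

The gradient of $G$ vanishes at $z$, so $z=\sum_h\mu_0(h)h$. We may therefore regard $z$ as a member of $K$ with $\|z\|_n\le\sqrt r$.

Since $G(z)\ge G(0)\ge e^{r/2}$, each point of $S$ has mass at most $e^{-r/2}<1/2$. At most one point of $S$ is within distance $\sqrt r/4$ of $z$. Remove it, renormalize, and let $\mu$ be the resulting law of $h-z$. ∎

We also need the convex distance inequality of Talagrand (1995, Theorem 4.1.1), in the following form. Let $P$ be a product probability on $\mathbb R^n$, let $A,A'$ be Borel sets, and let $t,v>0$. Suppose that for every $y\in A'$ there are weights $\alpha_i\ge0$ with $\sum\alpha_i^2\le v$, such that $\sum\alpha_iI_{y_i\ne y_i'}\ge t$ for all $y'\in A$. Then

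$$P(A)P(A')\le e^{-t^2/(4v)}. \tag{6}$$

**Proof of Proposition 3.3.** Put $r=r_n/2$. By (2), Lemma 4.2 applies and gives a measure $\mu$. By the definition of $\omega_n$ and scaling, there is a $g\in K$ with $\|g\|_n^2\le r$ and $\|g\|_\infty\ge\omega_n/2$. Let $s\le\min(1/8,c_0/3)$ be a small positive constant, to be fixed independently of $n$.

*Step 1: the mixture.* For $h$ in the support of $\mu$, put

$$u_h=sh+\sigma_hs^2g .$$

Choose the sign $\sigma_h\in\{-1,1\}$ so that $\|u_h\|_\infty\ge s^2\|g\|_\infty$. The triangle inequality guarantees that one of the two signs works. Since $u_h\in3sK$, we have $\theta^*+u_h\in\Theta$. Moreover,

$$\tfrac12s^2\omega_n\le\|u_h\|_\infty\le6Ms,\qquad \tfrac18s\sqrt r\le\|u_h\|_n\le3s\sqrt r. \tag{7}$$

Let $\nu_n$ be the law of $\theta^*+u_h$ under $\mu$. Write $\Lambda(u)=\sum_{i\le n}\Lambda_{x_i}(u(x_i))$, and define

$$W=\int e^{L_n(\theta^*+u_h)-\Lambda(u_h)}d\mu(h),$$

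so that $EW=1$. For small $s$, Lemma 4.1, Assumption 3.2 and (7) give

$$\Lambda(u_h)\ge\tfrac\gamma4\|u_h\|_n^2\ge2t,\qquad\text{where }t=\gamma s^2r/512 .$$

Hence

$$\int e^{L_n}d\nu_n\ge e^{2t}W. \tag{8}$$

*Step 2: the second moment.* By Lemma 4.1 and (7), there is a function $\zeta(s)$, not depending on $n$ and tending to zero as $s\to0$, such that

$$EW^2\le e^{18\zeta(s)s^2r}\iint e^{\langle Ju_h,u_{h'}\rangle_n}d\mu(h)\,d\mu(h').$$

Since $0\le J\le1$, the Cauchy–Schwarz inequality gives

$$\langle Ju_h,u_{h'}\rangle_n\le s^2\langle Jh,h'\rangle_n+5s^3r .$$

Now integrate over $h'$ using (5) with $w=s^2Jh$, for which $\|w\|_n^2\le4s^4r$. We obtain

$$EW^2\le2e^{\zeta_1(s)s^2r},\qquad \zeta_1(s)=18\zeta(s)+5s+2s^2 .$$

By the Paley–Zygmund inequality,

$$P_0(W\ge1/2)\ge\tfrac18e^{-\zeta_1(s)s^2r}. \tag{9}$$

*Step 3: concentration.* Regard $F=\log W$ as a function of the data vector $y$. Let $\mu_y$ be the probability measure obtained by weighting $\mu$ with the integrand of $W$ at $y$. Changing $y_i$ changes $\ell_i(u)$ by at most $2|u|$. So Jensen's inequality gives, for any $y'$,

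$$F(y')-F(y)\ge-\sum_i\alpha_i(y)I_{y_i\ne y_i'},\qquad\alpha_i(y)=2\int|u_h(x_i)|\,d\mu_y(h).$$

By (7), $\sum_i\alpha_i(y)^2\le36s^2r$. Apply (6) with $A=\{W\le e^{-t}/2\}$ and $A'=\{W\ge1/2\}$. This yields

$$P_0(A)P_0(A')\le e^{-\gamma_1s^2r},\qquad\gamma_1=\frac{\gamma^2}{144\cdot512^2}.$$

Fix $s$ so small that also $\zeta_1(s)\le\gamma_1/2$. Then (9) gives $P_0(A)\le8e^{-\gamma_1s^2r/2}$. Outside $A$, (8) gives $\int e^{L_n}d\nu_n\ge e^t/2$. The proposition follows with $c=s^2\min(1/2,\ \gamma/1024,\ \gamma_1/4)$. ∎

The remaining results concern the size of $r_n$ and $\omega_n$. Put $\kappa=(\log2)/8$.

**Lemma 4.3.** *Let $\Theta$ be convex.*

*(a) If $K$ spans an infinite dimensional space and $N_n(B)\to\infty$ for every open ball, then $r_n\to\infty$.*

*(b) Suppose $h_1,\dots,h_m$, with $m\ge8$, have disjoint supports and a common norm $\|h_j\|_n=\delta\in(0,1]$. If $\sum_j\pm h_j\in K$ for all choices of signs, then $r_n\ge\kappa\delta^2m$.*

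*Proof.* (a) For every $k$, the set $K$ contains a neighbourhood of zero in some $k$-dimensional space $V$. For each non-zero $h\in V$, we have $\|h\|_n\uparrow\infty$. By compactness, this divergence is uniform on the sup-norm unit sphere of $V$. So, for large $n$, $\|\cdot\|_n$ is a Euclidean norm on $V$, and its ball of squared radius $k\log2$ lies in $K$. Volume comparison gives $D_n(k\log2)\ge2^k$. Hence $r_n\ge k\log2$.

(b) By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are at least $2^{m/8}=e^{\kappa m}$ sign vectors $\sigma$ with pairwise Hamming distances at least $m/8$. The functions $\sqrt\kappa\sum_j\sigma_jh_j$ lie in $K$. They have squared norm $r=\kappa\delta^2m$ and squared distances at least $r/2$. So $D_n(r)\ge e^{\kappa m}\ge e^r$. ∎

**Proof of Corollary 3.2.** Choose an open ball $B$ and an increasing sequence $n_k\ge8$ with $N_{n_k}(B)/n_k\to0$. Put

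$$\delta_k^2=\max\{N_{n_k}(B),\sqrt{n_k}\}/n_k ,$$

so that $\delta_k\le1$ and $\delta_k\to0$. Let $g$ be continuous, vanish outside $B$, and have $\|g\|_\infty=1$. Since the design points are distinct, there are continuous functions $\phi_{k,i}:\mathcal X\to[0,1]$, for $i\le n_k$, with disjoint supports and $\phi_{k,i}(x_i)=1$.

Consider the set consisting of $0$, $\pm g$, and all the functions $\delta_k\sum_i\pm\phi_{k,i}$. It is symmetric, and it is compact because $\delta_k\to0$. By Mazur's theorem, its closed convex hull $K_0$ is compact.

Let $\lambda=\min(1,M-\|\theta^*\|_\infty)$ and $\Theta=\theta^*+\lambda K_0$. Then $K=2\lambda K_0$, and Assumption 3.1 holds with $c_0=1/2$. Lemma 4.3(b), applied to the functions $\lambda\delta_k\phi_{k,i}$, gives

$$r_{n_k}\ge\kappa\lambda^2\max\{N_{n_k}(B),\sqrt{n_k}\}.$$

Thus $r_{n_k}\to\infty$. Also $\|\sqrt\kappa\lambda g\|_{n_k}^2\le r_{n_k}$, so $\omega_{n_k}\ge\sqrt\kappa\lambda$. Now apply Theorem 3.1(b) with $I=\{n_k\}$. ∎

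**Lemma 4.4.** *Let $\Theta$ be the Hölder ball of Section 3.1, and suppose the design is regular on some cube. Then $r_n\asymp n^{d/(2\beta+d)}$ and $\omega_n\gtrsim n^{-2\beta^2/(2\beta+d)^2}$. If $\beta\le1$ and the design is regular on $\mathcal X$, then also $\omega_n\lesssim n^{-2\beta^2/(2\beta+d)^2}$.*

*Proof.* The logarithm of the sup-norm $\epsilon$-packing number of $K$ is at most $C\epsilon^{-d/\beta}$ (Kolmogorov and Tikhomirov 1961). Since $\|h\|_n\le\sqrt n\|h\|_\infty$, we get $\log D_n(r)\le C'(n/r)^{d/(2\beta)}$. This gives the upper bound on $r_n$.

Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. To a cube with corner $z$ and side $\lambda\le1$, attach the bump $c_2\lambda^\beta\phi((x-z)/\lambda)$. For a small enough constant $c_2\le1$, every combination of bumps on non-overlapping cubes of equal side, with coefficients in $[-1,1]$, belongs to $K$.

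Take $\lambda=An^{-1/(2\beta+d)}$ with $A\ge2$. The cube $Q$ on which the design is regular contains $m\gtrsim\lambda^{-d}$ non-overlapping cubes of side $\lambda$. By regularity, each of their bumps has squared design norm at least $c_Qc_2^22^{-d}A^{2\beta+d}$. Fix $A$ so that this is at least one, and scale each bump down to norm one. Lemma 4.3(b) gives $r_n\ge\kappa m\gtrsim n^{d/(2\beta+d)}$.

Next, divide $\mathcal X$ into $k^d$ equal cubes, where $k=\lceil(n/r_n)^{1/(2\beta+d)}\rceil$. One of them has at most $nk^{-d}$ design points in its interior. Its bump has squared design norm at most $nk^{-2\beta-d}\le r_n$. Therefore

$$\omega_n\ge c_2k^{-\beta}\asymp n^{-2\beta^2/(2\beta+d)^2}.$$

Finally, let $\beta\le1$ and suppose the design is regular on $\mathcal X$. Take $h\in K$ with $\|h\|_n^2\le r_n$ and $\|h\|_\infty=\epsilon$. Then $|h|\ge\epsilon/2$ on a subcube of $\mathcal X$ of side $c_3\epsilon^{1/\beta}$, for a constant $c_3>0$. If this side is less than $n^{-1/(2\beta+d)}$, then $\epsilon\lesssim n^{-\beta/(2\beta+d)}$, which is smaller than the claimed bound. Otherwise regularity gives $n\epsilon^{2+d/\beta}\lesssim r_n$, which is the claimed bound. ∎
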